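# Integrable Ridgelet Transform and Sharp Barron Theorem for Deep and Shallow Joint-Group-Equivariant Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth a function must be for a joint-group-equivariant machine to express it with a parameter distribution of finite mass. First, on any homogeneous space and under a mild entropy condition, a linear ridgelet transform is an optimal solver: no nonlinear choice of parameters lowers the smoothness threshold. Second, for machines on $\mathbb R^m$ with localized features of nonzero mean and symmetry group $H\ltimes\mathbb R^m$, the threshold is an invariant $s(H)$ of the group, independent of activation and depth. For algebraic $H$, it is finite exactly when a dense set of frequencies is unstable in the sense of invariant theory. This condition is strictly weaker than irreducibility. For reductive $H$, we compute $s(H)$ by a Hilbert–Mumford type formula. As applications, we obtain the exact thresholds of depth-$n$ fully-connected networks, quadratic-form networks, and localized networks with convolutional or Kronecker-structured weights.

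## 1. Introduction

A universality theorem does not say how large the parameters must be. In the integral representation, learning a function $f$ amounts to solving the *learning equation*
$$\mathtt M[\gamma]:=\int_\Xi\phi(\cdot,\xi)\,d\gamma(\xi)=f$$
for a parameter distribution $\gamma$. A linear solution operator is called a *ridgelet transform* (Murata, 1996; Candès, 1998). A solution of finite total variation yields networks of width $N$ with error $O(N^{-1/2})$ (Barron, 1993). We call the statement that all sufficiently smooth functions have such solutions a *Barron theorem*.

Sharp Barron theorems are known for particular architectures. On $\mathbb R^m$, shallow threshold networks need $(m+1)/2$ derivatives (Bach, 2017; Mao et al., 2024; Siegel & Xu, 2024). Isotropic Gaussian networks need $m$ derivatives (Meyer, 1992). Coorbit theory describes related global spaces for wavelet systems with integrable representations (Feichtinger & Gröchenig, 1989; Führ & Voigtlaender, 2015), which excludes the full affine group for $m\ge2$. Recent quantitative results on equivariant learning concern symmetric *targets* (Yang & Zhu, 2025; Siegel et al., 2026). Our targets have no symmetry.

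Sonoda et al. (2025) placed deep and shallow architectures in one framework. If a group acts jointly on data and parameters, and irreducibly on $L^2$ of the data domain, then Schur's lemma gives $\mathtt M\circ\mathtt R=c\,\mathrm{Id}$. Their theorem assumes that $\mathtt M\circ\mathtt R$ is bounded, leaves $c\neq0$ to be checked separately, and does not bound the mass of $\mathtt R[f]$. It also cannot distinguish the affine group from the similarity group, since both act irreducibly.

In this study, we show that the group also determines the price of universality. The contributions are as follows.

- On every homogeneous space, a ridgelet transform attains the optimal smoothness threshold (Theorem 3.3).
- For every closed $H\subset GL(m)$, we identify the threshold of localized machines with an invariant $s(H)$. We decide when it is finite for algebraic $H$ and compute it for reductive $H$ (Theorem 3.6).
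- For the full affine group, the threshold is $(m+1)/2$ for every nonconstant bounded o-minimal architecture, at any depth (Section 4). Structured weights raise the threshold of localized machines by explicit amounts (Sections 5 and 6).

## 2. Preliminaries

**Notation.** $B$ is the closed unit ball of $\mathbb R^m$, $t_+=\max(t,0)$, and $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. We write $C^s$ for Hölder spaces, $W^t$ for $L^2$-Sobolev spaces, and $\mathcal S$ for the Schwartz space. Constants $c,C>0$ may change from line to line.

### 2.1. Joint-Equivariant Machines

Let a Lie group $G$ act smoothly and transitively on a manifold $X$, and measurably on a parameter domain $\Xi$. We fix a smooth positive density on $X$ and consider scalar outputs. Throughout, a *feature map* is a bounded measurable function $\phi:X\times\Xi\to\mathbb C$ satisfying
$$\phi(g\cdot x,g\cdot\xi)=\phi(x,\xi).$$
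Write $\phi_\xi=\phi(\cdot,\xi)$ and $(gh)(x)=h(g^{-1}\cdot x)$. Then $g\phi_\xi=\phi_{g\cdot\xi}$, so the set $\Phi=\{\phi_\xi\}$ of features is $G$-invariant.

### 2.2. Pietsch's Theorem

**Theorem 2.1** (Diestel et al., 1995, Theorem 2.12). *Let $J$ be a linear map from a normed space to the continuous functions on a compact Hausdorff space $\mathcal K$. Suppose that $\sum_i\|\mu_i\|^2\le C^2\sup_{\mathcal K}\sum_i|J\mu_i|^2$ for all finite families $(\mu_i)$. Then some probability measure $\nu$ on $\mathcal K$ satisfies $\|\mu\|\le C\|J\mu\|_{L^2(\nu)}$ for all $\mu$.*

### 2.3. Reductive Groups

Let $H\subset GL(m)$ be a closed subgroup with Lie algebra $\mathfrak h$. Put $K=H\cap O(m)$, and let $\mathfrak p$ be the space of symmetric matrices in $\mathfrak h$. We call $H$ *reductive* if $H=K\exp\mathfrak p$. Such a group is stable under transposition, and every real algebraic group stable under transposition is reductive.

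For $\Lambda\in\mathfrak h$ diagonalizable over $\mathbb R$, let $V_\lambda$ be its eigenspaces, and put
$$V_{\ge1}(\Lambda)=\bigoplus_{\lambda\ge1}V_\lambda,\qquad \mathfrak h_j=\{Y\in\mathfrak h:[\Lambda,Y]=jY\}.$$
We use three standard facts about reductive groups (Knapp, 2002, Chapters VI, VII and X; Kostant, 1973).

**(R1)** Let $\mathfrak a\subset\mathfrak p$ be maximal abelian. Every element of $\mathfrak p$ is $K$-conjugate to an element of $\mathfrak a$, and $H=K\exp(\mathfrak a)K$. We choose orthonormal coordinates in which $\mathfrak a$ is diagonal.

**(R2)** If $\Lambda\in\mathfrak h$ is diagonalizable over $\mathbb R$, then some element of $\mathfrak p$ has the same eigenvalues, with multiplicity, and the same space $V_{\ge1}$. Indeed, $\Lambda=g\Lambda_0g^{-1}$ with $g\in H$ and $\Lambda_0\in\mathfrak a$. The Iwasawa decomposition gives $g=kp$ with $k\in K$ and $p$ preserving $V_{\ge1}(\Lambda_0)$. Take $k\Lambda_0k^{-1}$.

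**(R3)** If $j>0$ and $0\ne Y\in\mathfrak h_{-j}$, there are $Y^+\in\mathfrak h_j$ and $T\in\mathfrak h_0$ with
$$[Y^+,Y]=T,\qquad [T,Y^+]=2Y^+,\qquad [T,Y]=-2Y.$$
This is the graded Jacobson–Morozov theorem in the semisimple algebra $[\mathfrak h,\mathfrak h]$, which contains the nilpotent element $Y$. To deduce it from the usual theorem, let $T$ be the $\mathfrak h_0$-component of the neutral element of any triple through $Y$. Complete $(T,Y)$ to a triple by Morozov's lemma, and keep the $\mathfrak h_j$-component of the new element.

## 3. Main Results

We introduce two smoothness thresholds of a machine and show that they agree. We then compute them from the group.

### 3.1. Barron Exponent and Ridgelet Exponent

For compact $\Omega\subset X$, the *Barron norm* $\|f\|_{\phi,\Omega}$ is the gauge of the closed absolutely convex hull of $\Phi$ in $L^2(\Omega)$. It is at most the total variation of any $\gamma$ solving the learning equation on $\Omega$.

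**Definition 3.1.** The *Barron exponent* $s_B(\phi)$ is the infimum of those $s>0$ for which $\|f\|_{\phi,\Omega}<\infty$ for all $f\in C^s_c(X)$ and all compact $\Omega$.

An *integrable ridgelet transform of order $t$* on $\Omega$ consists of a probability measure $\nu$ on $\Xi$ and a continuous linear map $\mathtt R:W^t_{\rm loc}(X)\to L^2(\nu)$ such that
$$f(x)=\int_\Xi\mathtt R[f](\xi)\,\phi(x,\xi)\,d\nu(\xi)\quad\text{for a.e. }x\in\Omega.$$
The *ridgelet exponent* $s_R(\phi)$ is the infimum of those $t>0$ for which such a transform exists on every compact $\Omega$. An empty infimum is $\infty$.

Clearly $s_B\le s_R$. The second notion asks for more: the solver is linear, the measure $\nu$ is independent of the target, and smoothness is measured only in $L^2$.

**Definition 3.2.** A feature map is *thin* if, for every compact $\Omega$ and every $\eta>0$, the logarithm of the $\varepsilon$-covering number of $\Phi$ in $L^2(\Omega)$ is $O(\varepsilon^{-\eta})$.

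**Theorem 3.3 (Optimality of Ridgelet Transforms).** *If $\phi$ is thin, then $s_B(\phi)=s_R(\phi)$.*

See Appendix A.1 for the proof. It combines Theorem 2.1 with randomization over the group, a device that goes back to Stein (1961).

### 3.2. Exponent of a Group

From now on, $X=\mathbb R^m$ and $G=H\ltimes\mathbb R^m$, where $H\subset GL(m)$ is a closed subgroup.

**Definition 3.4.** A feature map is *nondegenerate* if $\mathtt M[\gamma_0]$ is integrable on $\mathbb R^m$ with nonzero integral for some finite complex measure $\gamma_0$. It is *localized* if every feature has the form $u(Ax-b)$, where $A\in H$, $b\in\mathbb R^m$, and $u$ lies in a fixed bounded subset of $\mathcal S$.

Gaussian features $e^{-|Ax-b|^2}$ with $A\in H$ have both properties. The profile $u$ may also contain any number of further trainable layers.

On a bounded domain, the frequencies of $u(Ax-b)$ lie essentially in the convex body $E(A)$ below, whose volume is comparable to $v(A)$:
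$$E(A)=A^\top B+B,\qquad v(A)=\det(I+A^\top A)^{1/2}.$$

**Definition 3.5.** With the infimum taken over finite families, put
$$\mathrm{Cov}_H(R)=\inf\Big\{\sum_jv(A_j)^2:\ A_j\in H,\ RB\subset\bigcup_jE(A_j)\Big\},\qquad s(H)=\limsup_{R\to\infty}\frac{\log\mathrm{Cov}_H(R)}{2\log R}.$$
A frequency $\omega\in\mathbb R^m$ is *unstable* if $\inf_{A\in H}|A^\top\omega|=0$.

### 3.3. Main Theorem

Put
$$\theta(\lambda)=\max\Big\{\frac12,\ \frac{1+\lambda}2,\ \lambda\Big\},$$
and let $\operatorname{tr}\theta(\Lambda)$ be the sum of $\theta$ over the eigenvalues of $\Lambda$.

**Theorem 3.6 (Sharp Barron Theorem).** *Let $\phi$ be a feature map for $G=H\ltimes\mathbb R^m$.*

1. *If $\phi$ is nondegenerate, then $s_R(\phi)\le s(H)$.*
2. *If $\phi$ is localized, then $s_B(\phi)\ge s(H)$. Hence $s_B(\phi)=s_R(\phi)=s(H)$ when $\phi$ has both properties.*
3. *If $H$ is semialgebraic, then $s(H)<\infty$ if and only if the unstable frequencies are dense. This holds whenever $G$ acts irreducibly on $L^2(\mathbb R^m)$.*
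4. *If $H$ is reductive, then, with $\min\emptyset=\infty$,*
$$s(H)=\max_{\omega\in\mathbb R^m}\ \min\big\{\operatorname{tr}\theta(\Lambda):\ \Lambda\in\mathfrak p,\ \omega\in V_{\ge1}(\Lambda)\big\}.\tag{1}$$

The four parts are proved in Appendices A.2–A.5.

**Remark 3.7.**

1. Above the threshold, draw $\xi_1,\dots,\xi_N$ independently from $\nu$. The network $N^{-1}\sum_i\mathtt R[f](\xi_i)\phi_{\xi_i}$ has mean squared $L^2(\Omega)$-error $O(1/N)$. Below the threshold, some Hölder function cannot be approximated with bounded total output weight, however wide the network is.
2. As $\varepsilon\to0$, the minimizer of $\|f-\mathtt M[\gamma\nu]\|_{L^2(\Omega)}^2+\varepsilon\|\gamma\|^2_{L^2(\nu)}$ tends to the least-norm solution. This is a fixed orthogonal projection of $\mathtt R[f]$, and hence a ridgelet transform of the same order. Thus regularized risk minimization attains the optimal threshold (compare Sonoda et al., 2021).
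3. Irreducibility is not necessary. The group of positive scalars gives a reducible representation, yet (1) gives $s(H)=m$.

### 3.4. Optimal One-Parameter Subgroups

We now give the algebraic step behind (1). Let $H$ be reductive. Call $\Lambda\in\mathfrak p$ *admissible* for $\omega$ if $\omega\in V_{\ge1}(\Lambda)$. Call it *optimal* if it minimizes $(\operatorname{tr}\theta(\Lambda),\operatorname{tr}\Lambda^2)$ lexicographically among admissible elements.

For $S\subset\{1,\dots,m\}$, let $\mathbb R^S$ be the corresponding coordinate subspace, and put
$$\mathcal C_S=\{\operatorname{diag}(\lambda_i)\in\mathfrak a:\lambda_i\ge1\text{ for }i\in S\},\qquad s_S=\min_{\Lambda\in\mathcal C_S}\operatorname{tr}\theta(\Lambda).$$
This is a linear program. If it is feasible, it has a unique minimizer $\Lambda_S$ of least norm. By (R1), the inner minimum in (1) equals
$$\min\{s_S:\omega\in K\mathbb R^S\}.\tag{2}$$
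It therefore takes finitely many values. When it is finite, $\omega$ has an optimal element that is $K$-conjugate to some $\Lambda_S$.

**Lemma 3.8.** *If $\Lambda$ is optimal for some $\omega$, then $\dim\mathfrak h_{-j}\le\dim V_{1-j}$ for every $j>0$.*

The lemma is modeled on the theory of optimal destabilizing subgroups (Kempf, 1978; Kirwan, 1984), where the cost is a Euclidean norm. It will show that the rotated copies of $E(R^\Lambda)$ can be used in a cover without waste.

*Proof.* Let $\omega_1$ be the $V_1$-component of $\omega$. We show that $Y\mapsto Y\omega_1$ is injective from $\mathfrak h_{-j}$ to $V_{1-j}$.

Suppose $Y\ne0$ and $Y\omega_1=0$, and take $Y^+,T$ from (R3). The matrix $T$ is diagonalizable over $\mathbb R$ and commutes with $\Lambda$. Its eigenvalues on $\ker Y$ are lowest weights, so they are nonpositive. Hence $\omega_1\in V_{\ge1}(\Lambda-\varepsilon T)$ for all $\varepsilon>0$. The other components of $\omega$ have $\Lambda$-eigenvalues greater than $1$. Thus $\omega\in V_{\ge1}(\Lambda-\varepsilon T)$ for small $\varepsilon>0$.

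The matrix $Z=\Lambda-\frac j2T$ commutes with $Y^+,T,Y$. Each eigenspace of $Z$ is therefore an $\mathfrak{sl}_2$-module, on which the spectrum of $T$ is symmetric about zero. It follows that $\tau\mapsto\operatorname{tr}\theta(Z+\tau T)$ is even and convex, and that
$$\operatorname{tr}(Z+\tau T)^2=\operatorname{tr}Z^2+\tau^2\operatorname{tr}T^2,\qquad \operatorname{tr}T^2>0.$$
Lowering $\tau$ from $j/2$ to $j/2-\varepsilon$ does not increase the first cost and strictly decreases the second. By (R2), this contradicts optimality. ∎

## 4. Example: Depth-$n$ Fully-Connected and Quadratic-Form Networks

Let $H=GL(m)$. An element admissible for $\omega\ne0$ has an eigenvalue at least $1$, so its cost is at least $(m+1)/2$. The projection onto $\mathbb R\omega$ attains this cost. Thus $s(GL(m))=(m+1)/2$. For this group, localization is unnecessary.

**Theorem 4.1.** *Let $\phi$ be a feature map for the full affine group, with some feature not a.e. constant. Then $s_B(\phi)\le(m+1)/2$. If $\phi$ is also real-valued and definable in an o-minimal expansion of the real field, then*
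$$s_B(\phi)=s_R(\phi)=\frac{m+1}2.$$

See Appendix A.6 for the proof. Finite compositions of polynomials, ReLU, $\tanh$ and softmax are definable (see Kratsios et al., 2026). So the theorem covers two examples of Sonoda et al. (2025, Sections 5 and 7), with scalar output, definable activations, and bounded last activation:

- depth-$n$ fully-connected features, for any $n$ and any fixed inner widths;
- quadratic-form features $\sigma(x^\top Ax+x^\top b+c)$.

Unless their features are constant, both have an absolutely convergent reconstruction formula. Neither needs less smoothness than a shallow network. The inner widths are fixed here. Depth can help norm-constrained networks whose inner widths are allowed to grow (arXiv:2612.20642).

## 5. Example: Weight Sharing and Group Convolution

Let $\mathcal A$ be a unital algebra of $m\times m$ matrices, stable under transposition, with commutant $\mathcal A'$. Its unit group $\mathcal A^\times$ is reductive by polar decomposition.

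**Corollary 5.1.** $\displaystyle s(\mathcal A^\times)=\frac12\Big(m+\max_\omega\dim\mathcal A'\omega\Big).$

*Proof.* If $\Lambda$ is admissible for $\omega$, then $V_{\ge1}(\Lambda)$ is $\mathcal A'$-invariant and so contains $\mathcal A'\omega$. Since $\theta\ge1$ on $[1,\infty)$ and $\theta\ge\frac12$ everywhere, the cost is at least $(m+\dim\mathcal A'\omega)/2$. The orthogonal projection onto $\mathcal A'\omega$ lies in $\mathcal A''=\mathcal A$ and attains this cost. ∎

This gives the following exact thresholds for localized nondegenerate machines.

| Weights | Threshold |
|---|---|
| Scalar or diagonal | $m$ |
| Block-diagonal with $r$ blocks | $(m+r)/2$ |
| Convolutions on a group of order $k$, with $m/k$ channels | $(m+k)/2$ |
| One $p\times p$ matrix shared by $q$ tokens, $m=pq$ | $(m+q\min(p,q))/2$ |

## 6. Example: Matrix-Valued Data

**Kronecker-structured weights.** Let $GL(p)\times GL(q)$ act on $p\times q$ matrices by left and right multiplication, with $p\le q$. Then
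$$s(H)=(pq+p^2)/2.$$
Indeed, the eigenvalues of $\Lambda\in\mathfrak p$ have the form $\alpha_i+\beta_j$. If $\Lambda$ is admissible for a matrix of rank $p$, a nonzero minor gives an injection $\pi$ with $\alpha_i+\beta_{\pi(i)}\ge1$ for all $i$. Hence $\sum_{i,j\le p}(\alpha_i+\beta_{\pi(j)})\ge p^2$, and $\theta(\lambda)\ge(1+\lambda_+)/2$ gives the lower bound. For the upper bound, take $\alpha=0$, with $\beta=1$ on a $p$-dimensional space containing the rows and $\beta\le0$ on its complement.

If $p<q$, this $\beta$ can be chosen traceless, so $SL(p)\times SL(q)$ has the same exponent. If $p=q$, the determinant is invariant under that group, and its exponent is infinite.

**Mean–covariance data.** Let $GL(n)$ act on pairs of a vector and a symmetric matrix by $(y,\Sigma)\mapsto(Ly,L\Sigma L^\top)$, so that $m=n(n+3)/2$. The eigenvalues of $\Lambda$ are $\alpha_i$ and $\alpha_i+\alpha_j$ for $i\le j$.

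The choice $\alpha=(1,\frac12,\dots,\frac12)$, with first axis along $y$, is always admissible. If $y\ne0$ and $\Sigma$ is positive definite, admissibility forces all $\alpha_i\ge\frac12$ and some $\alpha_i\ge1$. Since $\theta$ is nondecreasing,
$$s(H)=m+\frac{n+3}4.$$

## 7. Discussion

Sonoda et al. (2025) read universality as irreducibility. For localized machines with algebraic symmetry, universality with finite mass at finite smoothness is equivalent to instability. For reductive groups, the required smoothness is the cost of contracting the worst frequency.

We have treated bounded scalar features and have not decided what happens exactly at the threshold. The lower bound $s(H)$ needs a hypothesis such as localization, because a machine may have more symmetry than $H$. Theorem 3.3 holds on all homogeneous spaces, but we do not have an analogue of (1) for curved ones such as flag manifolds.

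## A. Proofs

### A.1. Proof of Theorem 3.3

Fix $t>s_B(\phi)$ and a compact set $\Omega$. Choose $s_B<s<s'<t$, with $s$ and $s'$ strictly between the same two consecutive integers. Put $\alpha=s'-s$.

Let $G_0$ be a compact symmetric neighborhood of the identity, with Haar measure normalized to $1$. Take cutoffs $\chi_0,\chi\in C_c^\infty(X)$ with $\chi_0=1$ on $\Omega$ and $\chi=1$ on $\Omega_1=G_0\cdot\operatorname{supp}\chi_0$. Put $\Omega_2=G_0\cdot\operatorname{supp}\chi$.

Smoothness norms are taken on a closed manifold containing a neighborhood of $\Omega_2$. We normalize the Hölder norms so that $\|\cdot\|_s\le\|\cdot\|_{s'}$. The functions of finite Barron norm form a Banach space continuously embedded in $L^2(\Omega_2)$. So the closed graph theorem gives
$$\|r\|_{\phi,\Omega_2}\le C_0\|r\|_s\quad\text{for }r\text{ supported in }\Omega_2.$$
The orbit maps are submersions, so
$$\int_{G_0}|h(g^{-1}\cdot x)|^2dg\le C\|h\|^2_{L^2(\Omega_2)},\qquad x\in\operatorname{supp}\chi.\tag{3}$$

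**Step 1: expansion over small sets of features.** Let $S_\delta h=\int gh\,\rho_\delta(g)\,dg$, where $\rho_\delta$ is a standard smooth probability density supported in $G_0$ within distance $\delta$ of the identity. For some $q>0$ and all $r$ supported in $\Omega_2$,
$$\|\chi S_\delta h\|_{s'}\le C\delta^{-q}\|h\|_{L^2(\Omega_2)},\qquad\|\chi(r-S_\delta r)\|_{s'}\le C\|r\|_{s'},\qquad\|\chi(r-S_\delta r)\|_s\le C\delta^\alpha\|r\|_{s'}.\tag{4}$$
For the first bound, the vector fields of the action span the tangent spaces, derivatives along them fall on $\rho_\delta$, and (3) applies. The other two are the usual Hölder estimates for $r-gr$.

Put $\delta_l=\delta_02^{-l^2}$ for $l\ge0$, with $\delta_0$ small, and put $\delta_{-1}=1$. By thinness, there are $\delta_l^{q+1}$-nets $\Phi_l\subset\Phi$ in $L^2(\Omega_2)$ with $\log(2\#\Phi_l)\le C\delta_l^{-\alpha}$. Let $C_1=C(1+2C_0)$, with $C$ from (4), and let $a_l=C_0C_1^l\delta_{l-1}^\alpha$. Then
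$$\sum_l(l+1)\,a_l\sqrt{\log(2\#\Phi_l)}<\infty.\tag{5}$$

Given $r_0$ supported in $\Omega_2$ with $\|r_0\|_{s'}\le1$, we construct $r_l$ satisfying
$$\|r_l\|_{s'}\le C_1^l,\qquad \|r_l\|_s\le C_1^l\delta_{l-1}^\alpha.$$
These bounds give $\|r_l\|_{\phi,\Omega_2}\le a_l$. So some $p_l$ in the absolutely convex hull of $\Phi_l$ satisfies $\|r_l-a_lp_l\|_{L^2(\Omega_2)}\le2a_l\delta_l^{q+1}$. Put
$$r_{l+1}=\chi(r_l-a_lS_{\delta_l}p_l)=\chi(r_l-S_{\delta_l}r_l)+\chi S_{\delta_l}(r_l-a_lp_l).$$
The bounds for $r_{l+1}$ follow from (4). Hence
$$r_0=\sum_la_lS_{\delta_l}p_l\quad\text{uniformly on }\Omega_1.\tag{6}$$

**Step 2: randomization over the group.** Regard $\mu\in L^2(\Omega)$ as a measure. Write $\langle\mu,h\rangle=\int h\,d\mu$, and let $g\mu$ be its pushforward, so that $\langle g\mu,gh\rangle=\langle\mu,h\rangle$.

Take finitely many $\mu_i\in L^2(\Omega)$ and smooth $h_i$ with $\sum_i\|h_i\|^2_{W^t}\le1$. With independent real white noises $w_i$ on $G_0$, put
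$$Z=\sum_i\int_{G_0}g\mu_i\,dw_i(g),\qquad F=\sum_i\int_{G_0}g(\chi_0h_i)\,dw_i(g).$$
Both are supported in $\Omega_1$, and $\mathbb E\langle Z,F\rangle=\sum_i\langle\mu_i,h_i\rangle$.

By (3), each derivative of $F$ of order at most $k$ is, at each point, Gaussian with variance at most $C\sum_i\|h_i\|_{W^k}^2$. Thus $(h_i)\mapsto F$ is bounded from $\ell^2(W^k)$ to $L^p(\mathbb P;W^{k,p})$ for all integers $k\ge0$ and all $2\le p<\infty$. Complex interpolation and Sobolev embedding, with $t-(\dim X)/p>s'$, give $\mathbb E\|F\|_{s'}^2\le C$.

Define
$$J\mu(l,\varphi,g)=\frac{\langle\mu,g\varphi\rangle}{l+1},\qquad l\ge0,\ \varphi\in\Phi_l,\ g\in G_0G_0,$$
and put $\Theta^2=\sup\sum_i|J\mu_i|^2$. By Jensen's inequality, $\langle Z,S_{\delta_l}\varphi\rangle$ has variance at most $(l+1)^2\Theta^2$ for $\varphi\in\Phi_l$. By (6),
$$|\langle Z,F\rangle|\le\|F\|_{s'}\sum_la_l\max_{\varphi\in\Phi_l}|\langle Z,S_{\delta_l}\varphi\rangle|.$$
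Cauchy–Schwarz, the Gaussian maximal inequality and (5) now give $|\sum_i\langle\mu_i,h_i\rangle|\le C\Theta$. Taking the supremum over $(h_i)$ yields $\sum_i\|\mu_i\|^2_{W^{-t}}\le C^2\Theta^2$.

**Step 3: the transform.** Each $J\mu$ is continuous and vanishes at infinity. Apply Theorem 2.1 on the one-point compactification of its domain. Send $(l,\phi_\xi,g)$ to $g\cdot\xi$, and send the point at infinity to any parameter. The image measure $\nu$ on $\Xi$ satisfies
$$|\langle\mu,f\rangle|\le C\|\chi_0f\|_{W^t}\Big(\int|\langle\mu,\phi_\xi\rangle|^2d\nu(\xi)\Big)^{1/2}.$$
So $\langle\mu,\phi_\bullet\rangle\mapsto\langle\mu,f\rangle$ is a bounded functional on a subspace of $L^2(\nu)$. Extend it to the closure, and by zero on the orthogonal complement. It is then integration against a function $\mathtt R[f]\in L^2(\nu)$, linear and continuous in $f$. Since $\mu\in L^2(\Omega)$ is arbitrary, Fubini's theorem gives the reconstruction formula. ∎

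### A.2. Proof of Theorem 3.6(1)

Scalars commute with $H$, so after rescaling $x$ we may take $\Omega=B$. Fix $t>s>s(H)$ and $\eta>0$ with $s+m\eta<t$.

By Wiener's local division lemma, the convolution of $\mathtt M[\gamma_0]$ with a suitable $L^1$ function is a Schwartz function $\varphi$ with $\hat\varphi=1$ near $0$. Translation invariance of $\Phi$ gives $\varphi=\mathtt M[\gamma_1]$ for a finite measure $\gamma_1$. Take $\varepsilon\le1/4$ with $\hat\varphi=1$ on $\varepsilon B$.

**Construction.** For $l\ge0$, choose a finite set $\mathcal A_l\subset H$ with
$$\varepsilon^{-1}2^lB\subset\bigcup_{A\in\mathcal A_l}E(A),\qquad\sum_{A\in\mathcal A_l}v(A)^2\le C_\varepsilon2^{2ls}.$$
For $n\in\mathbb Z^m$, let $l\ge0$ be least with $|n|\le2^l$. Choose $A\in\mathcal A_l$ and $\zeta_n\in\varepsilon B$ such that $\omega_n=A^\top\zeta_n$ satisfies $|\omega_n-n|\le\varepsilon$. This partitions $\mathbb Z^m$ into sets $I_{l,A}$.

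Put $T_l=T_02^{\eta l}$ with $T_0\ge2$, and
$$D_{l,A}=2T_l(I+AA^\top)^{1/2}B\ \supset\ 2AB+T_lB.$$
Its volume satisfies $|D_{l,A}|\asymp T_l^mv(A)$.

Let $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. For $f=\sum_nc_ne^{in\cdot x}\in W^t(\mathbb T^m)$, define
$$\gamma_{l,A}(b)=\sum_{n\in I_{l,A}}c_ne^{i\zeta_n\cdot b},\qquad Qf(x)=\sum_{l,A}\int_{D_{l,A}}\gamma_{l,A}(b)\,\varphi(Ax-b)\,db.$$

**Size of the parameters.** Change variables from $D_{l,A}$ to $B$. The new frequencies are $\frac12$-separated, because
$$|(I+AA^\top)^{1/2}(\zeta_n-\zeta_{n'})|\ge|\omega_n-\omega_{n'}|\ge\tfrac12\qquad(n\neq n').$$
Bessel's inequality for separated exponentials gives
$$\int_{D_{l,A}}|\gamma_{l,A}|^2db\le C|D_{l,A}|\sum_{n\in I_{l,A}}|c_n|^2.$$
On the disjoint union of the sets $D_{l,A}$, put $d\nu_0=2^{-2lt}|D_{l,A}|\,db$. Its total mass is at most $C\sum_l2^{2l(s+m\eta-t)}<\infty$. By the last display, the measure $\gamma_{l,A}\,db$ has a density in $L^2(\nu_0)$ of norm at most $C\|f\|_{W^t}$.

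Let $g_{A,b}\in G$ be the map $x\mapsto Ax-b$. Joint-invariance gives
$$\varphi(Ax-b)=\int\phi(x,g_{A,b}^{-1}\cdot\xi)\,d\gamma_1(\xi).$$
Let $\nu$ be the normalized image of $\nu_0\otimes|\gamma_1|$ under $(l,A,b,\xi)\mapsto g_{A,b}^{-1}\cdot\xi$. Pushing forward does not increase the $L^2$ norm of a density. Hence $Qf=\mathtt M[\mathtt R_0[f]\nu]$ for a bounded linear map $\mathtt R_0:W^t(\mathbb T^m)\to L^2(\nu)$.

**Correction.** Let $\chi$ be smooth, supported in $2B$, and equal to $1$ on $B$. We claim that $\mathcal Ef=\chi(f-Qf)$ has operator norm at most $\frac12$ on $W^t(\mathbb T^m)$ for suitable $\varepsilon$ and $T_0$. It suffices to consider trigonometric polynomials.

Since $\hat\varphi(\zeta_n)=1$, for $x\in2B$ we have
$$\int_{D_{l,A}}e^{i\zeta_n\cdot b}\varphi(Ax-b)\,db=e^{i\omega_n\cdot x}-r_n(x),$$
where $r_n$ is an integral over a region on which $|Ax-b|\ge T_l$. Taylor expansion gives
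$$\chi\sum_nc_n(e^{i\omega_n\cdot x}-e^{in\cdot x})=\sum_{\beta\ne0}\frac{(ix)^\beta\chi}{\beta!}\sum_nc_n(\omega_n-n)^\beta e^{in\cdot x},$$
as in Duffin & Eachus (1942). Multiplication by $x^\beta\chi$ has norm at most $C3^{|\beta|}$ on $W^t$. So this expression has norm at most $C(e^{3m\varepsilon}-1)\|f\|_{W^t}$. Fix $\varepsilon$ to make this at most $\frac14\|f\|_{W^t}$.

Next, $\|A\|\le v(A)\le C2^{ls}$, so for all $k$ and $N$,
$$\|r_n\|_{C^k(2B)}\le C_{k,N}2^{lsk}T_l^{-N}.$$
There are $O(2^{lm})$ indices at level $l$. Take $k\ge t$, then $N$ large, then $T_0$ large. This gives $\sum_n\|\chi r_n\|_{W^t}\le\frac14$. Since $|c_n|\le\|f\|_{W^t}$, the claim follows.

On $B$ we have $Qf=(I-\mathcal E)f$. Therefore $\mathtt R[f]=\mathtt R_0[(I-\mathcal E)^{-1}(\chi f)]$ is an integrable ridgelet transform of order $t$. ∎

### A.3. Proof of Theorem 3.6(2)

Fix $\chi\in C_c^\infty(B)$ with $\int\chi=1$. Suppose that a ridgelet transform of order $t$ exists on $B$. Apply it to $e^{i\omega\cdot x}$, integrate against $\chi e^{-i\omega\cdot x}$, and use Cauchy–Schwarz. This gives
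$$\int_\Xi|\widehat{\chi\phi_\xi}(\omega)|^2d\nu(\xi)\ge c(1+|\omega|)^{-2t},\qquad\omega\in\mathbb R^m.\tag{7}$$

**Estimates for localized features.** In singular-value coordinates, the inequality $(1+|y|)^{-2m}\le\prod_i(1+|y_i|)^{-2}$ shows that
$$\int_\Omega(1+|Ax-b|)^{-2m}dx\le C_\Omega/v(A).\tag{8}$$
Let $\phi_\xi(x)=u(Ax-b)$ and $P=(I+A^\top A)^{1/2}$. Both $P^{-1}$ and $AP^{-1}$ are contractions. By (8), each derivative of $(\chi\phi_\xi)\circ P^{-1}$ is bounded in $L^1$, uniformly in $\xi$. Hence, for every $N$,
$$|\widehat{\chi\phi_\xi}(\omega)|\le C_Nv(A)^{-1}(1+|P^{-1}\omega|)^{-N}.\tag{9}$$
Note also that $PB\subset E(A)$.

We next check that $\phi$ is thin. By (8) and the decay of $u$, a feature has $L^2(\Omega)$-norm at most $\varepsilon$ unless $\|A\|+|b|\le C\varepsilon^{-2}$. Features are uniformly Lipschitz in $(A,b)$, so polynomially many values of $(A,b)$ suffice. For each $k$, the profiles $u$ are bounded in $C^k$ and smaller than $\varepsilon$ outside a ball of radius $C\varepsilon^{-1/k}$. Their uniform $\varepsilon$-entropy is thus $O(\varepsilon^{-2m/k})$ (Kolmogorov & Tikhomirov, 1959). Since $k$ is arbitrary, $\phi$ is thin.

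**Greedy covering** (compare Chvátal, 1979). Let $t>s_B(\phi)$ and $0<\eta<1$. By Theorem 3.3, (7) holds. Let $R$ be large, and let $U\subset\mathbb Z^m\cap RB$ be nonempty. Averaging (7) over $U$ produces a feature with
$$\frac1{\#U}\sum_{n\in U}|\widehat{\chi\phi_\xi}(n)|^2\ge cR^{-2t}.$$
By (9), the points outside $R^\eta E(A)$ contribute $o(R^{-2t})$, and every other term is at most $Cv(A)^{-2}$. So $R^\eta E(A)$ contains a fraction at least $cv(A)^2R^{-2t}$ of $U$.

Start with $U=\mathbb Z^m\cap RB$, remove the covered points, and repeat. The successive fractions sum to at most the harmonic number of $\#(\mathbb Z^m\cap RB)$. We obtain matrices $A_j$ with $\sum_jv(A_j)^2\le CR^{2t}\log R$.

Every point of $RB$ is within $\sqrt m$ of $\mathbb Z^m\cap RB$, and each $E(A_j)$ is convex and contains $B$. Thus
$$\mathrm{Cov}_H\Big(\frac R{R^\eta+\sqrt m}\Big)\le CR^{2t}\log R.$$
This gives $s(H)\le t/(1-\eta)$. Let $\eta\to0$ and $t\to s_B(\phi)$. ∎

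### A.4. Proof of Theorem 3.6(3)

The function $\varrho(\omega)=\inf_{A\in H}|A^\top\omega|$ is semialgebraic, homogeneous of degree one, and $H^\top$-invariant.

Suppose its zeros are dense. Every zero lies in some $A^\top B$, so the interiors of the sets $E(A)$ cover $\mathbb R^m$. By compactness,
$$R\longmapsto\inf\Big\{r:RB\subset\bigcup_{A\in H,\ \|A\|\le r}E(A)\Big\}$$
is finite. It is semialgebraic, hence $O(R^k)$ for some $k$. Cover each lattice point of $RB$ separately, and dilate by $1+\sqrt m$ as above. This gives $\mathrm{Cov}_H(R)=O(R^{m+2mk})$.

Suppose instead that $\varrho>0$ on a nonempty open set. A semialgebraic function is continuous on a dense open set, so $\varrho\ge\delta>0$ on some ball $\omega_0+\delta B$. If $R\omega_0=A^\top z+z'$ with $z,z'\in B$, then $\varrho(\omega_0-z'/R)\le1/R$. This is impossible for $R>1/\delta$, so $s(H)=\infty$.

Finally, the functions whose Fourier transforms vanish outside $\{\varrho\le1\}$ form a nonzero closed invariant subspace of $L^2(\mathbb R^m)$. Irreducibility forces $\varrho\le1$ a.e., and homogeneity then gives $\varrho=0$ a.e. ∎

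### A.5. Proof of Theorem 3.6(4)

Let $s^*$ be the right-hand side of (1). We show that $\mathrm{Cov}_H(R)\asymp R^{2s^*}$ if $s^*<\infty$, and that $\mathrm{Cov}_H(R)=\infty$ for large $R$ otherwise.

**Lower bound.** Choose $\omega_0$ of length $\frac12$ attaining the maximum in (1). By (2), it lies outside the closed cone
$$\mathcal Z=\bigcup_{s_S<s^*}K\mathbb R^S.$$
Choose $0<\delta<\frac12$ so that $D=\omega_0+\delta B$ is at distance more than $2\delta$ from $\mathcal Z$. Let $r=\delta R>1$.

Suppose that $E(A)$ meets $RD$. By (R1), write $A^\top=kr^\Lambda k'$ with $k,k'\in K$ and $\Lambda=\operatorname{diag}(\lambda_i)\in\mathfrak a$. Put $S=\{i:\lambda_i\ge1\}$. Every point of $E(A)$ is within $r+1<2r$ of $k\mathbb R^S$. Therefore $k\mathbb R^S\not\subset\mathcal Z$, and
$$\operatorname{tr}\theta(\Lambda)\ge s_S\ge s^*.$$
If $s^*=\infty$, this is impossible, so $RD$ cannot be covered.

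Otherwise, we use
$$v(A)\ge r^{\sum_i(\lambda_i)_+},\qquad|E(A)\cap RB|\le Cr^{\sum_i\min((\lambda_i)_+,1)}.$$
The identity $2\lambda_+-\min(\lambda_+,1)=2\theta(\lambda)-1$ gives
$$v(A)^2\ge cR^{2s^*-m}|E(A)\cap RB|.$$
Sum over the members of a cover that meet $RD$. Since $|RD|\asymp R^m$, we obtain $\mathrm{Cov}_H(R)\ge cR^{2s^*}$.

**Upper bound.** Assume $s^*<\infty$. By Section 3.4, $\mathbb R^m$ is a finite union of cones $KV_{\ge1}(\Lambda)$, where each $\Lambda$ is optimal for some frequency and $\operatorname{tr}\theta(\Lambda)\le s^*$. Fix one such $\Lambda$, and put
$$\mathfrak n=\bigoplus_{j>0}\mathfrak h_{-j},\qquad\kappa=\sum_{j>0}\min(j,1)\dim\mathfrak h_{-j}.$$

For $R\ge1$, let $\mathcal M_R$ be the set of $m\times m$ matrices $\sum_{j>0}Y_j$ with $[\Lambda,Y_j]=-jY_j$ and $\|Y_j\|\le R^{-\min(j,1)}$. These matrices are nilpotent. Since $j\mapsto\min(j,1)$ is subadditive, $\mathcal M_R\mathcal M_R\subset C\mathcal M_R$. Thus $U_R=\exp(\mathfrak n\cap\mathcal M_R)$ satisfies
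$$U_RU_R^{-1}\subset I+C\mathcal M_R.$$

Haar measure on $\exp\mathfrak n$ is Lebesgue measure in exponential coordinates, so $U_R$ has measure $\asymp R^{-\kappa}$. Take a maximal disjoint family of translates $u_iU_R$ with $u_i\in U_1$. They all lie in the compact set $U_1U_1$, so there are $O(R^\kappa)$ of them. By maximality,
$$U_1\subset\bigcup_iu_i(I+C\mathcal M_R).$$

The set $U_1\exp(\bigoplus_{j\ge0}\mathfrak h_j)$ is a neighborhood of the identity in $H$, and its second factor preserves $V_{\ge1}$. By compactness of $K$, finitely many sets $k_lU_1V_{\ge1}$ with $k_l\in K$ cover $KV_{\ge1}$. Hence each $\omega\in RB\cap KV_{\ge1}$ can be written as
$$\omega=k_lu_i(I+Y)w,\qquad Y\in C\mathcal M_R,\quad w\in V_{\ge1},\quad|w|\le CR.$$

Consider the $V_\lambda$-component of $(I+Y)w$. For $\lambda\ge1$, it is $O(R)$ and hence $O(R^\lambda)$. For $\lambda<1$, only the $Y_j$ with $j\ge1-\lambda$ contribute, so it is $O(R^{1-\min(1-\lambda,1)})=O(R^{\lambda_+})$. Thus $(I+Y)w\in C(R^\Lambda B+B)$.

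Define $A_{l,i}\in H$ by $A_{l,i}^\top=k_lu_iR^\Lambda$. The matrices $k_lu_i$ lie in a fixed compact set, so
$$\omega\in C\,E(A_{l,i}),\qquad v(A_{l,i})\le CR^{\operatorname{tr}\Lambda_+}.$$
It follows that $\sum_{l,i}v(A_{l,i})^2\le CR^{2\operatorname{tr}\Lambda_++\kappa}$. By Lemma 3.8,
$$2\operatorname{tr}\Lambda_++\kappa\le\sum_\lambda\big(2\lambda_++\min((1-\lambda)_+,1)\big)\dim V_\lambda=2\operatorname{tr}\theta(\Lambda)\le2s^*.$$
Combining the finitely many cones and rescaling by $C$ gives $\mathrm{Cov}_H(R/C)\le CR^{2s^*}$. ∎
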